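# Optimal rates for sampling by conditional draws under Dobrushin's uniqueness condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many conditional draws are needed to sample an unknown Gibbs measure on $N$ sites whose Dobrushin matrix has row and column sums at most $r<1$. The sampler may be any adaptive algorithm that sees the target only through such draws. For two-valued spins, large $N$ and $N^{-1/3}\le r\le 1-N^{-1/2}$, the worst-case number of single-site draws needed for total variation error $1/4$ is of order $N\log N/\log(1/r)$. So Gibbs sampling is optimal up to a constant. For fixed $r$, the $N\log N$ lower bound holds already for dense Ising models, even if any block containing a small constant fraction of the sites can be resampled at a cost equal to its size. Over all finite spin spaces we also find the constant: the number of draws is $(1+o(1))N\log N/(2(1-r))$ as even $N\to\infty$ and then $r\to1$. It is attained by a scan that reshuffles its order only occasionally.

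## 1 Introduction

Consider a Gibbs measure $\mu(dx)\propto e^{-V(x)}\pi(dx^1)\cdots\pi(dx^N)$ on a product space $E^N$, and write $\mu_i(\cdot|x)$ for the conditional law of the $i$-th coordinate given the others. A Gibbs sampler approximates $\mu$ by drawing repeatedly from these laws, and uses nothing else about $\mu$.

Suppose that Dobrushin's condition [6] holds with a constant $r<1$. Wang and Wu [16] showed that the Wasserstein error of the systematic scan decays like $r^{m/N}$ after $m$ draws. Wang [15] obtained the rate $(1-\frac{1-r}{N})^m$ for the random scan. For discrete spins, either result gives a sample that is accurate in total variation after $O(N\log N/(1-r))$ draws.

Our aim is to decide whether the same draws can be put to better use. An algorithm might choose sites adaptively, run several chains, estimate conditional probabilities by repeating a draw, learn the interaction, or extrapolate. Coupon collecting does not explain the factor $\log N$, since $N$ draws sample any product measure. Eigenvalues do not explain the factor $1/(1-r)$, since they describe only one Markov chain.

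We prove that the product of the two factors is nevertheless necessary in the worst case, even for two-valued spins, provided that $r$ is not extremely close to $0$ or $1$. On general spin spaces we identify the best exponent to first order in $1-r$. It is $2(1-r)/N$ per draw, twice the exponent of [15], and a simple new scan attains it.

The known $N\log N$ lower bounds of Hayes and Sinclair [7] for bounded degree, and of Ding and Peres [5] for ferromagnets, concern single-site Markov chains. Kunisky [8] gives evidence for a different kind of optimality, concerning the range of temperatures where polynomial time is possible. Single-site draws were studied as an oracle for identity testing by Blanca, Chen, Štefankovič and Vigoda [2]. The closest bounds for arbitrary samplers that we know are those for Gaussian targets in [3, 18], where a logarithm of the dimension also appears. They count evaluations of a whole gradient, and do not yield the additional factor $N$ for coordinate queries.

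For the main lower bound we hide a chain of about $\log N$ groups of sites in the target. Each group exerts a weak field on the next, with unknown signs. A draw is informative about the signs of one group only when the conditioning configuration is already correlated with a neighbouring group. Information therefore moves along the chain at bounded speed, whereas a true sample is correlated with every group. Chain constructions come from lower bounds in optimization [12], and a recursion between information and overlap was used for eigenvector computation in [14].

Section 2 states the results and Section 3 contains the proofs.

## 2 Main results

We use the setting of [15]. The space $E$ is Polish, $d$ is a lower semi-continuous metric on $E$, and $N\ge2$. We give $E^N$ the metric $d_{l_1}(x,y)=\sum_i d(x^i,y^i)$ and denote the associated $L^1$-Wasserstein distance by $W$. The measure $\mu$ and its conditional laws have finite first moments, and $x\mapsto\mu_i(\cdot|x)$ is Lipschitz for the Wasserstein distance $W_{1,d}$ on $E$. Put

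$$c_{ij}=\sup\frac{W_{1,d}(\mu_i(\cdot|x),\mu_i(\cdot|y))}{d(x^j,y^j)},$$

the supremum being over $x,y$ that differ exactly at $j$, and let $C=(c_{ij})$. For $0<r<1$, the two forms of Dobrushin's condition are

$$\textbf{(H1)}\quad r_\infty:=\max_i\sum_jc_{ij}\le r,\qquad\qquad \textbf{(H2)}\quad r_1:=\max_j\sum_ic_{ij}\le r .$$

Let $\mathcal D(r)$ be the class of measures satisfying both. For the discrete metric $d(y,y')=1_{y\ne y'}$, the total variation distance $\mathrm{TV}$ on $E^N$ is at most $W$.

A *query* is a pair $(S,x)$, with $\emptyset\ne S\subset\{1,\dots,N\}$ and $x\in E^N$. Its *answer* is the configuration obtained from $x$ by redrawing the coordinates in $S$ from their conditional law under $\mu$. Its cost is $|S|$.

A *sampler of cost $m$* is a randomized algorithm $\mathcal A$ that makes adaptive queries of total cost at most $m$ and then outputs a point of $E^N$. It may know $E,d,N,r$, and its memory and computation are unrestricted. It depends on $\mu$ only through the answers. We write $\mathcal A(\mu)$ for the law of its output, and call $\mathcal A$ *single-site* if always $|S|=1$.

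**Theorem 2.1. (Lower bound for two-valued spins)** *Let $E=\{-1,1\}$ with the discrete metric, $0<r<1$, $0<\varepsilon\le10^{-5}r$ and $c=10^{-11}$. In each of the following cases there is $\mu\in\mathcal D(r)$ such that*

$$W(\mathcal A(\mu),\mu)>\varepsilon N\qquad\text{and}\qquad \mathrm{TV}(\mathcal A(\mu),\mu)>3/4 .$$

*(a) $N\ge\varepsilon^{-2}$, every query of $\mathcal A$ has $|S|\le10^{-8}N$, and $\mathcal A$ has cost*

$$m\le c\,N\,\frac{\log(1/\varepsilon)}{\log(2/r)} .$$

*In this case $\mu$ can be taken to be an Ising model, $\mu(x)\propto\exp(\sum_{i<j}J_{ij}x^ix^j+\sum_ib_ix^i)$.*

*(b) $(1-r)N\ge2\varepsilon^{-2}$, and $\mathcal A$ is a single-site sampler of cost*

$$m\le c\,N\,\frac{\log(1/\varepsilon)}{\log(1/r)} .$$

By [16], the systematic scan reaches $W\le\varepsilon N$ after $N\lceil\log(1/\varepsilon)/\log(1/r)\rceil$ draws. So (b) is sharp, up to an absolute constant, throughout its range of $N$, $r$ and $\varepsilon$.

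We next improve the constant in the upper bound. Set

$$\lambda=\frac r{2-r}.$$

The *occasionally reshuffled scan* proceeds in sweeps, each of which updates every site once. The first sweep uses a uniformly random order. Each later sweep, independently, keeps the previous order with probability $\lambda$ and otherwise uses a fresh uniform order. Let $\nu_T$ be the law of the configuration after $T$ sweeps from an initial law $\nu$.

**Theorem 2.2. (A faster scan)** *Let $(X_0,Y_0)$ be any coupling of $(\nu,\mu)$, and let $T\ge1$.*

*(a) Under (H1),*
$$W(\nu_T,\mu)\le\frac{N}{1-r}\Big(\frac r{2-r}\Big)^T\max_i\mathbb E\,d(X_0^i,Y_0^i).$$

*(b) Under (H2),*
$$W(\nu_T,\mu)\le\frac1{(1-r)^2}\Big(\frac r{2-r}\Big)^T\,\mathbb E\,d_{l_1}(X_0,Y_0).$$

Note that $\lambda=r^2/(1-(1-r)^2)$. The next theorem shows that no single-site sampler beats $r^2$ per sweep on all spin spaces.

**Theorem 2.3. (Lower bound for general spins)** *Let $N$ be even, $0<r<1$, $m\ge0$ an integer and $\eta>0$.*

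*(a) There is a finite set $E$, with the discrete metric, on which every single-site sampler of cost $m$ satisfies*

$$\sup_{\mu\in\mathcal D(r)}W(\mathcal A(\mu),\mu)\ge Nr^{2m/N}-\eta,\tag{2.1}$$

$$\sup_{\mu\in\mathcal D(r)}\mathrm{TV}(\mathcal A(\mu),\mu)\ge1-\exp\big(-\tfrac N2r^{2m/N}\big)-\eta.\tag{2.2}$$

*(b) There is a finite metric space $(E,d)$ of diameter $1$ on which (2.1) holds even if each single-site query returns the entire law $\mu_i(\cdot|x)$.*

For a finite set $E$ with the discrete metric, let $m_E(N,r)$ be the least cost of a single-site sampler with $\mathrm{TV}(\mathcal A(\mu),\mu)\le1/4$ for all $\mu\in\mathcal D(r)$.

**Corollary 2.4. (Optimal number of draws)**

*(a) There are absolute constants $c',C',N_0>0$ such that, for $N\ge N_0$ and $N^{-1/3}\le r\le1-N^{-1/2}$,*
$$c'\,\frac{N\log N}{\log(1/r)}\le m_{\{-1,1\}}(N,r)\le C'\,\frac{N\log N}{\log(1/r)} .$$

*(b) For even $N$ and $0<r<1$,*
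$$\frac{N\log N}{2\log(1/r)}\le\sup_Em_E(N,r)\le N\Big\lceil\frac{\log(4N/(1-r))}{\log((2-r)/r)}\Big\rceil .$$
*Both bounds are $(1+o(1))\,N\log N/(2(1-r))$ as $N\to\infty$ and then $r\to1$.*

**Remark 2.5.** For $r\ge1/2$ in the range of Corollary 2.4(a), the random scan is optimal up to a constant. It does lose a factor two in the Wasserstein exponent as $r\to1$. Indeed, for independent pairs of centred $\pm1$ spins with correlation $r$, the function $\sum_ix^i$ is an eigenfunction with eigenvalue $1-(1-r)/N$.

A factor two between scans is familiar for particular Gaussian and quadratic models [13, 10], and it is the most that a fixed order can gain in spectral gap [9]. Theorem 2.2 obtains the doubled exponent for every Dobrushin matrix. It requires only a bound $r$, whereas the optimized scans of [11] use bounds on the entries of $C$.

**Remark 2.6.** Theorem 2.1 also bounds expected cost. A sampler of expected cost at most $m/4$ can be stopped at cost $m$, which changes its output law by at most $1/4$ in total variation. In particular, exact samplers based on conditional draws obey the same lower bounds, up to a factor four.

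**Remark 2.7.** The Ising models of Theorem 2.1(a) have unbounded degree, external fields and couplings of both signs. The measures used in (b) have many-body interactions when $r$ is close to $1$. The theorem does not cover algorithms that read the interaction or evaluate probabilities. With such access, linear expected time is possible for Ising models in a uniqueness regime [19]. Among our lower bounds, only Theorem 2.3(b) allows evaluation. We do not determine the best constant for two-valued spins.

## 3 Proofs of the main results

We first construct the targets for Theorem 2.1. Fix integers $M,K\ge1$, and put

$$n=\lfloor N/M\rfloor,\qquad v=\frac n{2K},\qquad a=\frac r{32},\qquad\tau=\Big(\frac a8\Big)^K,\qquad\theta=10^{-8}.$$

We assume that

$$n\ge(10^5/r)^{2K},\qquad\text{so that}\qquad n\tau^2\ge150000^K.\tag{3.1}$$

Divide $nM$ of the sites into $n$ *cells* of size $M$. Any remaining sites carry independent fair spins. Let $x_b$ be the restriction of $x$ to cell $b$, and let $s_b(x)\in[-1,1]$ be its average spin.

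Let $\gamma$ be the exchangeable law on $\{-1,1\}^M$ under which the number of plus spins is uniform on $\{0,\dots,M\}$. Under $\gamma$, a spin is $+1$ with conditional probability $(j+1)/(M+1)$ when $j$ of the others are $+1$. The average spin $s$ is symmetric, with variance $(M+2)/(3M)\ge1/3$.

Write $\gamma^h\propto e^{hs}\gamma$ and $g(h)=\gamma^h(s)$. The function $g$ is odd, $g'(h)=\mathrm{Var}_{\gamma^h}(s)$, and $\gamma^h\ge e^{-2|h|}\gamma$. Therefore

$$\tfrac14\le g'(h)\le1\qquad\text{for }|h|\le\tfrac18.\tag{3.2}$$

The unknown parameter is $\omega\in\{-K,\dots,K\}^n$. Cell $b$ has *level* $|\omega_b|$ and, if $\omega_b\neq0$, *sign* $u_b=\operatorname{sgn}\omega_b$. Let $n_k$ be the number of cells of level $k$, and let

$$\Omega=\{\omega:\ n_k\le2v\text{ for }1\le k\le K\}.$$

For $\omega\in\Omega$, set $z_0=1$, $z_{K+1}=0$ and

$$z_k(x)=\frac1v\sum_{b:\,|\omega_b|=k}u_bs_b(x),\qquad h_k=a(z_{k-1}+z_{k+1}),\qquad1\le k\le K .$$

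Then $|z_k|\le2$ and $|h_k|\le4a\le1/8$. The target is

$$\mu_\omega(x)\ \propto\ \exp\Big(av\sum_{k=1}^Kz_{k-1}(x)z_k(x)\Big)\prod_{b=1}^n\gamma(x_b).\tag{3.3}$$

For $M=1$ this is an Ising model. For every $M$, given all cells outside level $k$, the cells of level $k$ are independent with laws $\gamma^{u_bh_k}$.

**Lemma 3.1.** *For $\omega\in\Omega$, the measure $\mu_\omega$ has $\max(r_1,r_\infty)\le4a$ if $M=1$, and $\max(r_1,r_\infty)\le1-\frac1{2M}$ if $M\ge2$.*

*Proof.* Let site $i$ lie in a cell $b$ of level $k$. Its conditional probability of being $+1$ is

$$p=\frac{p_0e^\Delta}{p_0e^\Delta+1-p_0}.$$

Here $p_0$ is the corresponding probability under $\gamma$, and $\Delta=2u_bh_k/M$, with $\Delta=0$ at level $0$. We have $0\le\partial p/\partial p_0\le e^{|\Delta|}\le e^{8a/M}$ and $0\le\partial p/\partial\Delta\le1/4$.

Flipping another spin of the same cell changes $p_0$ by $1/(M+1)$ and leaves $\Delta$ fixed. If $k\ge1$, flipping a spin in an adjacent nonzero level changes $\Delta$ by $4a/(M^2v)$, and there are at most $4vM$ such spins. Other flips have no effect. The resulting bounds on $c_{ij}$ are symmetric in $i,j$, so

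$$\max(r_1,r_\infty)\le e^{8a/M}\frac{M-1}{M+1}+\frac{4a}M .$$

This equals $4a$ for $M=1$. For $M\ge2$, use $(M-1)/(M+1)\le e^{-2/M}$ and $a\le1/32$ to bound it by

$$e^{-7/(4M)}+\frac1{8M}\le1-\frac7{8M}+\frac1{8M}\le 1-\frac1{2M}.\qquad\square$$

Call $\omega\in\Omega$ *balanced* if $n_k\ge v/2$ for $1\le k\le K$. For such $\omega$, a true sample is correlated with the last level.

**Lemma 3.2.** *If $\omega$ is balanced, then $\mu_\omega\big((\tau-z_K)_+^2\big)\le100^{-K}\tau^2$.*

*Proof.* Put $\xi_k=z_k-(n_k/v)g(h_k)$. Conditional independence within level $k$ gives $\mu_\omega(\xi_k^2)\le n_k/v^2\le2/v$. By (3.2), at every configuration,

$$z_k=\alpha_k(z_{k-1}+z_{k+1})+\xi_k\qquad\text{with }\alpha_k=\alpha_k(x)\in[a/8,\,2a].$$

For $z=(z_1,\dots,z_K)$ this reads $z=Az+\alpha_1e_1+\xi$, where $e_1$ is the first unit vector and $A$ is a nonnegative tridiagonal matrix with row sums at most $4a\le1/2$. Hence $z=\sum_{j\ge0}A^j(\alpha_1e_1+\xi)$. Since $(A^{K-1})_{K1}=\alpha_K\cdots\alpha_2$,

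$$z_K\ge\alpha_1\cdots\alpha_K-2\max_k|\xi_k|\ge\tau-2\max_k|\xi_k| .$$

The expectation in the lemma is therefore at most $8K/v=16K^2/n$. Now apply (3.1). $\square$

We show next that a sampler of small cost cannot produce this correlation. Call a query *admissible* if $|S|=1$, or if $M=1$ and $|S|\le\theta N$. In both cases, by (3.1),

$$|S|\le L:=\theta nM^2 .$$

We write $H(\cdot|\cdot)$ for relative entropy.

**Lemma 3.3.** *Let $\omega\in\Omega$ have $\omega_b=0$, and let $\omega'\in\Omega$ be obtained by changing $\omega_b$ to $k$ or $-k$, where $k\geq1$. Let $Q,Q'$ be the laws of the answer to an admissible query $(S,x)$ under $\mu_\omega,\mu_{\omega'}$. Then*

$$H(Q|Q')\le\frac1{M^2}\Big(1_{\{S\text{ meets cell }b\}}\,Q(h_k^2)+\frac{2a^2|S|}{v^2}\Big).$$

*Proof.* The function $h_k$ is the same for $\omega$ and $\omega'$. By (3.3), $Q'\propto e^GQ$ with $G=\pm s_bh_k$. Since $|G|\le1/8$ and $e^t\le1+t+t^2$ for $|t|\le1$,

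$$H(Q|Q')=\log Q\big(e^{G-Q(G)}\big)\le\mathrm{Var}_Q(G).$$

Suppose that $S=\{i\}$. If $i$ is in cell $b$, then $h_k$ is constant under $Q$ and $s_b$ has oscillation $2/M$, so the variance is at most $h_k^2/M^2$. Otherwise $s_b$ is constant and $h_k$ has oscillation at most $2a/(Mv)$, so the variance is at most $a^2/(Mv)^2$.

Suppose now that $M=1$. If $b\in S$, then $\mathrm{Var}_Q(G)\le Q(h_k^2)$. If $b\notin S$, then $\mathrm{Var}_Q(G)=\mathrm{Var}_Q(h_k)$. We use Wu's Poincaré inequality [17, Theorem 2.1]: if the Dobrushin matrix of $Q$ has spectral radius $\rho<1$, then

$$(1-\rho)\,\mathrm{Var}_Q(f)\le\sum_{i\in S}Q\big(\mathrm{Var}_if\big),$$

where $\mathrm{Var}_i$ is the variance given all coordinates but the $i$-th. Fixing the coordinates outside $S$ does not increase any $c_{ij}$, so $\rho\le4a\le1/2$ by Lemma 3.1. Finally, $\mathrm{Var}_ih_k\le a^2/v^2$. $\square$

Let the $\omega_b$ be independent, equal to $0$ with probability $1/2$ and to each other value with probability $1/(4K)$. Let $\Pi$ be their law conditioned on $\Omega$. We need three properties of this prior.

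1. Given the levels, the signs are independent and fair.
2. For $\omega,\omega'$ as in Lemma 3.3, $\Pi(\omega')=\Pi(\omega)/(2K)$. Also, changing an entry to $0$ never leads out of $\Omega$.
3. $\Pi(\omega\text{ is balanced})\ge1/2$.

For the third, Chebyshev's inequality shows that, before conditioning, $|n_k-v|\le v/2$ for all $k\geq1$ with probability at least $1-4K/v\ge1/2$. This event is contained in $\Omega$.

**Lemma 3.4.** *Let $X$ be the output of a sampler of cost $m\le KL$ that makes only admissible queries, run on $\mu_\omega$ with $\omega\sim\Pi$. Then $\mathbb E\,z_K(X)^2\le100^{-K}\tau^2$.*

*Proof.* By conditioning on its private randomness, we may assume that the sampler is deterministic. By adding unused single-site queries, we may assume that its total cost is exactly $m$.

Let each query occupy $|S|$ consecutive slots among $1,\dots,m$. Let $X_t$ be the answer to the query occupying slot $t$, and let $\mathcal Y_t$ be the list of answers up to and including that one. Put $X_{m+1}=X$ and $\mathcal Y_{m+1}=\mathcal Y_m$. The queries in $\mathcal Y_t$ occupy only slots in

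$$I_t=\{j\in\mathbb Z:\ 1\le j\le\min(m,\,t+L-1)\}.$$

Set $\zeta_k(t)=\mathbb E\,z_k(X_t)^2$, so that $\zeta_0=1$ and $\zeta_{K+1}=0$. For $1\le k\le K$, let $J_k(t)$ be the mutual information between $\mathcal Y_t$ and the signs of level $k$, conditional on the levels of all cells.

*Step 1: overlap requires information.* Fix the levels. If the signs of level $k$ were independent of $\mathcal Y_t$, then $vz_k(X_t)$ would be sub-Gaussian with variance proxy $n_k\le2v$. The expectation of $\exp(vz_k(X_t)^2/8)$ would then be at most $\sqrt2$. Apply the variational inequality for relative entropy to the true joint law and this product law, and average over the levels. We obtain

$$\zeta_k(t)\le\frac8v\Big(J_k(t)+\frac12\Big).\tag{3.4}$$

*Step 2: information requires overlap with a neighbouring level.* Let $P_\omega$ be the law of $\mathcal Y_t$ given $\omega$. Since the signs are independent, the chain rule bounds $J_k(t)$ by the sum of the informations about each sign of level $k$, given the levels and all other signs. By property 2,

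$$J_k(t)\le\frac1K\sum_b\sum_\omega\Pi(\omega)\,\mathrm{JS}(P_{\omega^{b,+}},P_{\omega^{b,-}}).\tag{3.5}$$

Here $\omega^{b,\pm}$ is $\omega$ with its $b$-th entry changed to $\pm k$. The inner sum is over $\omega$ with $\omega_b=0$ and $\omega^{b,\pm}\in\Omega$. The quantity $\mathrm{JS}(P_+,P_-)$ is the mutual information between a fair sign $u$ and a sample of $P_u$.

Bounding relative entropy by the $\chi^2$ divergence gives, for any law $P$,

$$\mathrm{JS}(P_+,P_-)\le\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le2H(P|P_+)+2H(P|P_-).$$

The last step uses the triangle inequality and $\sum(\sqrt P-\sqrt{P_\pm})^2\le H(P|P_\pm)$. We take $P=P_\omega$.

A query, and whether it belongs to $\mathcal Y_t$, are determined by the earlier answers. The chain rule and Lemma 3.3 therefore give

$$H(P_\omega|P_{\omega^{b,\pm}})\le\frac1{M^2}\,\mathbb E_\omega\sum_{\text{queries in }\mathcal Y_t}\Big(1_{\{S\text{ meets cell }b\}}\,h_k(\text{answer})^2+\frac{2a^2|S|}{v^2}\Big).$$

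Insert this in (3.5). Each query meets at most $|S|$ cells and occupies $|S|$ slots. Also $h_k^2\le2a^2(z_{k-1}^2+z_{k+1}^2)$ and $n/v^2=2K/v$. Thus

$$J_k(t)\le\frac4{KM^2}\sum_{j\in I_t}\Big(2a^2\big(\zeta_{k-1}(j)+\zeta_{k+1}(j)\big)+\frac{4a^2K}v\Big).$$

Combine this with (3.4), using $vK=n/2$ and $m\le\theta KnM^2$:

$$\zeta_k(t)\le\frac{128a^2\theta}L\sum_{j\in I_t}\big(\zeta_{k-1}(j)+\zeta_{k+1}(j)\big)+\beta,\qquad\beta:=\frac{5K^2}v.\tag{3.6}$$

*Step 3: solving the recursion.* Put $B_k=\max_{1\le t\le m+1}e^{-t/L}\zeta_k(t)$ and $\kappa=128e\,a^2\theta\le1/4$. Since

$$\sum_{j\in I_t}e^{j/L}\le\int_{-\infty}^{t+L}e^{y/L}\,dy=eL\,e^{t/L},$$

inequality (3.6) gives $B_k\le\kappa(B_{k-1}+B_{k+1})+\beta$, with $B_0\le1$ and $B_{K+1}=0$.

The numbers $B_k'=B_k-(2\kappa)^k-2\beta$ then satisfy $B'_k\le\kappa(B'_{k-1}+B'_{k+1})$ for $1\le k\le K$, and are nonpositive for $k=0$ and $k=K+1$. As $2\kappa<1$, their maximum cannot be positive. Using $(m+1)/L\le K+1$, we get

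$$\frac{\zeta_K(m+1)}{\tau^2}\le e^{K+1}\,\frac{(2\kappa)^K+2\beta}{\tau^2}=e\,(16384\,e^2\theta)^K+\frac{20e^{K+1}K^3}{n\tau^2}.$$

The first term is at most $300^{-K}$. The second is at most $1000^{-K}$, by (3.1) and $20e^{K+1}K^3\le150^K$. $\square$

**Proof of Theorem 2.1.** Take

$$K=\Big\lfloor\frac{\log(1/\varepsilon)}{\log(10^5/r)}\Big\rfloor.$$

Then $K\ge1$, $K\ge\log(1/\varepsilon)/(2\log(10^5/r))$ and $(10^5/r)^K\le1/\varepsilon$.

In case (a), take $M=1$. Then (3.1) holds and all queries are admissible. Since $\log(10^5/r)\le17\log(2/r)$,

$$KL\ge\frac{\theta N\log(1/\varepsilon)}{34\log(2/r)}\ge m .$$

In case (b), take $M=\max\{1,\lfloor1/(2(1-r))\rfloor\}$, so that $\frac1{4(1-r)}\le M\le\frac1{1-r}$. Then $n\ge N/(2M)\ge\varepsilon^{-2}$, and (3.1) holds. Since $(1-r)\log(10^5/r)\le13\log(1/r)$,

$$KL\ge\frac{\theta KNM}2\ge\frac{\theta N\log(1/\varepsilon)}{208\log(1/r)}\ge m .$$

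In both cases every $\mu_\omega$ belongs to $\mathcal D(r)$, by Lemma 3.1. Lemma 3.4 and property 3 provide a balanced $\omega$ with $\mathbb E_\omega z_K(X)^2\le\tau^2/50$. For this $\omega$, Markov's inequality and Lemma 3.2 give

$$\mathbb P_\omega\big(z_K(X)>\tau/2\big)\le0.08,\qquad\mu_\omega(z_K>\tau/2)\ge0.96 .$$

So the total variation error exceeds $3/4$.

The same two second-moment bounds give $\mu_\omega(z_K)-\mathbb E_\omega z_K(X)\ge\tau/2$. The function $z_K$ is $2/(Mv)$-Lipschitz for $d_{l_1}$. Hence

$$W(\mathcal A(\mu_\omega),\mu_\omega)\ge\frac{Mv\tau}4\ge\frac{N\tau}{16K}\ge N\Big(\frac r{4096}\Big)^K>\varepsilon N.\qquad\square$$

Theorem 2.2 rests on a combinatorial lemma, whose proof explains the choice of $\lambda$.

**Lemma 3.5.** *Let $i_1,i_2,\dots$ be a fixed sequence of sites with $i_j\ne i_{j+1}$. Let $R_T$ be the largest $j$ such that $i_1,\dots,i_j$ is a subsequence of the first $T$ sweeps of the occasionally reshuffled scan. Then*

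$$\mathbb E\,r^{R_T}\le\frac{\lambda^T}{1-\lambda}\le\frac{\lambda^T}{1-r}.$$

*Proof.* First repeat a single uniform order forever, and let $R_T^\circ$ be the corresponding count. Match the sequence greedily, and let $t_j$ be the sweep in which $i_j$ is matched. Then $t_1=1$. The difference $t_{j+1}-t_j$ is the indicator that $i_{j+1}$ precedes $i_j$ in the order, so it has mean $1/2$. Moreover $R_T^\circ=j$ exactly when $t_j\le T<t_{j+1}$. With $w_T=\mathbb E\,r^{R_T^\circ}$, it follows that

$$\sum_{T\ge1}w_T=\sum_{j\ge1}\frac{r^j}2=\frac\lambda{1-\lambda},$$

whatever the sequence may be.

Now argue by induction on $T$, for all sequences at once. With probability $\lambda^{T-1}$ the first $T$ sweeps involve no reshuffle. For $l<T$, with probability $\lambda^{l-1}(1-\lambda)$ the first reshuffle follows sweep $l$. In that case the scan starts afresh, and the induction hypothesis applies to the unmatched part of the sequence. Therefore

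$$\mathbb E\,r^{R_T}\le\lambda^{T-1}w_T+\sum_{l=1}^{T-1}\lambda^{l-1}(1-\lambda)\,w_l\,\frac{\lambda^{T-l}}{1-\lambda}=\lambda^{T-1}\sum_{l=1}^Tw_l\le\frac{\lambda^T}{1-\lambda}.$$

The same display proves the case $T=1$. Finally, $\lambda\le r$. $\square$

**Proof of Theorem 2.2.** We may assume that $\mathbb E\,d_{l_1}(X_0,Y_0)<\infty$. Fix the scan $\sigma_1,\dots,\sigma_m$, where $m=NT$. As in [15, 16], where the idea is credited to Marton, update the same site in two chains $X_t,Y_t$ and couple the two conditional laws optimally. Then $Y_t$ has law $\mu$ for every $t$. The vectors $D_t=(\mathbb E\,d(X_t^i,Y_t^i))_i$ satisfy, entrywise,

$$D_m\le G_{\sigma_m}\cdots G_{\sigma_1}D_0,\qquad G_k=I-e_ke_k^{\mathsf T}(I-C).$$

Here $G_k$ is the identity matrix with row $k$ replaced by row $k$ of $C$. The inequality is preserved if we increase off-diagonal entries of $C$. The distance $W(\nu_T,\mu)$ is at most the average of $\mathbf 1^{\mathsf T}D_m$ over the scan.

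(a) Increase $C$ so that every row sums to $r$. Consider a walker started at $i$ who reads $\sigma_m,\dots,\sigma_1$ and jumps according to the stochastic matrix $C/r$ whenever its current site is read. Then

$$(G_{\sigma_m}\cdots G_{\sigma_1}\mathbf 1)_i=\mathbb E\,r^{\text{number of jumps}}.$$

The successive positions of the walker can be drawn in advance, independently of the scan. Consecutive positions differ because $c_{jj}=0$. The reversed scan has the same law as the scan. By Lemma 3.5, the average of $D_m(i)$ is at most $\lambda^T(1-r)^{-1}\max_jD_0(j)$. Summing over $i$ proves (a).

(b) Increase $C$ so that every column sums to $r$. Let $G_k'=I-(I-C)e_ke_k^{\mathsf T}$, the identity matrix with column $k$ replaced by column $k$ of $C$. Then $(I-C)G_k=G'_k(I-C)$ and $\mathbf 1^{\mathsf T}(I-C)=(1-r)\mathbf 1^{\mathsf T}$. As $C$ and the $G'_k$ are nonnegative,

$$(1-r)\,\mathbf 1^{\mathsf T}D_m\le\mathbf 1^{\mathsf T}G'_{\sigma_m}\cdots G'_{\sigma_1}(I-C)D_0\le\mathbf 1^{\mathsf T}G'_{\sigma_m}\cdots G'_{\sigma_1}D_0 .$$

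The coefficient of $D_0(j)$ on the right is $\mathbb E\,r^{\text{number of jumps}}$ for a walker started at $j$, who reads the scan forwards and jumps according to $C^{\mathsf T}/r$. Lemma 3.5 applies again. $\square$

**Proof of Theorem 2.3.** In both parts the sites form $N/2$ pairs, which are independent under the target. Let $m_j$ be the random number of queries made in pair $j$. Convexity gives, for $0<s<1$,

$$\sum_js^{m_j}\ge\frac N2\,s^{2m/N}.\tag{3.7}$$

(a) We hide a two-state chain in a large alphabet. Related obstructions to simulating an unknown Markov chain appear in [1, 4].

Let $|E|=q^2$. For each pair $j$, choose independently a uniform subset $A_j\subset E$ of size $q$. For that pair, a letter has *type* $1$ if it lies in $A_j$, and type $0$ otherwise. Let $\psi(0)=\delta\in(0,1)$, $\psi(1)=1-\delta$ and

$$R(t,t')=r1_{t=t'}+(1-r)\psi(t').$$

The two types in a pair have the symmetric law $\psi(t)R(t,t')$. Given the types, the two letters are independent and uniform among the letters of their types. The Dobrushin coefficient is $r$ between partners and $0$ otherwise, so $\mu\in\mathcal D(r)$.

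Call a letter *seen* for pair $j$ once it has occurred, in that pair, as a conditioning value, a drawn value or an output. At most $2m+2$ letters are seen. Given the history and the types of the seen letters, the rest of $A_j$ is a uniform subset of the unseen letters, of the required size.

Consequently, as $q\to\infty$, an unseen letter named by the sampler has type $0$ with probability $1-o(1)$. A drawn letter of either type is unseen with probability $1-o(1)$, and it is then uniform among the unseen letters. So, up to a total variation error $o(1)$ that is uniform over samplers, we may use the following experiment instead.

- Every unseen letter named by the sampler receives type $0$.
- Every draw returns a uniform unseen letter. Its type is drawn from $R(t,\cdot)$, where $t$ is the type of the conditioning letter.

In this experiment the letters reveal nothing about the transitions of $R$. Condition on everything the sampler observes, including its private randomness. The seen letters of pair $j$ form a forest of depth at most $m_j$, with roots of type $0$. Types evolve along its edges according to $R$, independently for different pairs. Since $R^k(0,0)\ge r^k$, each output letter of pair $j$ has type $0$ with conditional probability at least $r^{m_j}$.

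Let $f$ count the coordinates of type $0$, and let $X$ be the output. By (3.7), on average over the sets $A_j$,

$$\mathbb Ef(X)\ge Nr^{2m/N}-o(1),\qquad\mathbb P(f(X)=0)\le\exp\big(-\tfrac N2r^{2m/N}\big)+o(1).$$

The function $f$ is $1$-Lipschitz, and $\mu(f>0)\le\mu(f)=\delta N$. Taking $\delta$ small and $q$ large proves (2.1) and (2.2).

(b) Fix $0<s<r$ and let $E=\{1,\dots,q\}^{m+1}$, where $q\ge2$. Write $\ell(y,y')$ for the length of the common prefix of two words, and put $d(y,y')=s^{\ell(y,y')}$ for $y\ne y'$. For each pair choose independently a uniform secret word $w$, and give the pair the law proportional to

$$\exp\big(\beta\,\phi(\ell(y,w),\ell(y',w))\big),\qquad\phi(k,k')=\min(k,k'+1)+\min(k',k+1).$$

For fixed $k'$, the function $\phi(\cdot,k')$ on $\{0,\dots,m+1\}$ is maximal exactly on $k\ge\min(k'+1,m+1)$. Its only global maximum is at $k=k'=m+1$. So, as $\beta\to\infty$, the law of the pair tends to the point mass at $(w,w)$.

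If $\ell(y',w)=\ell(y'',w)$, the conditional laws given $y'$ and $y''$ coincide. If $k=\ell(y',w)<\ell(y'',w)$, then $d(y',y'')=s^k$. In the limit $\beta\to\infty$, both conditional laws are then carried by $\{y:\ell(y,w)\ge k+1\}$, which has diameter at most $s^{k+1}$. Since $E$ is finite and $s<r$, the target belongs to $\mathcal D(r)$ for all large $\beta$.

The conditional law given $y'\ne w$ is determined by $y'$ and the first $\ell(y',w)+1$ letters of $w$. Expose the $k$-th letter of $w$ just after the $k$-th query to its pair has been chosen. Unless the conditioning word matches this letter, which has probability $1/q$, the answer can be computed from the exposed letters. Stop the experiment if a match occurs.

If the experiment is not stopped, each output word of pair $j$ matches the unexposed letter number $m_j+1$ of its secret with probability $1/q$. So, with probability at least $1-(m+N)/q$, both output words of every pair $j$ are at distance at least $s^{m_j}$ from its secret.

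Let $f$ be the sum of the distances from the coordinates to their secrets. It is $1$-Lipschitz, and by (3.7),

$$\mathbb Ef(X)\ge\Big(1-\frac{m+N}q\Big)Ns^{2m/N},$$

while $\mu(f)\to0$ as $\beta\to\infty$. Choose $s$ close to $r$, then $q$ large, then $\beta$ large. $\square$

**Proof of Corollary 2.4.** (a) For the lower bound, apply Theorem 2.1(b) with $\varepsilon=(2/((1-r)N))^{1/2}$. In the stated range, $\varepsilon\le10^{-5}r$ and $\log(1/\varepsilon)\ge\frac15\log N$ once $N$ is large.

For the upper bound use the systematic scan. The walker in the proof of Theorem 2.2(a) jumps at least once per sweep, which gives the estimate $\mathrm{TV}\le W\le Nr^T$ of [16]. Take $T=\lceil\log(4N)/\log(1/r)\rceil$.

(b) The upper bound follows from Theorem 2.2(a) and $\mathrm{TV}\le W$. For the lower bound, apply (2.2) with $m=\sup_Em_E(N,r)$ and let $\eta\to0$. This gives $Nr^{2m/N}\le2\log(4/3)<1$, and hence $m\ge N\log N/(2\log(1/r))$. $\square$
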